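# The Internal Force Needed to Hold Position Passively under Whole-Body Contact: A Sharp Logarithmic Law for Multirotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multirotors with tilting links can hover with all propellers vertical, and hence without internal forces. We determine what this costs in contact. The vehicle is any articulated multirotor with bounded unidirectional thrusts. The environment pushes the main body with a force of at most $\bar F$, and twists each propeller mount with a couple of at most $\ell$ times that propeller's thrust limit. Suppose a controller is passive for these loads, keeps the displacement within $L$, and restores the hover after contact. We prove that $L\ge\ell\ln(\bar F/\lambda)$, where $\lambda$ is the horizontal force available at hover without tilting. Thus no such controller exists when all propellers hover vertically, however small the loads. The bound is asymptotically exact as $\lambda\to0$: a vehicle with eight propellers and four servos attains it, given ideal actuators and exact load measurements. For fixed upward-pointing propellers and bounded inclination, the least displacement has order $1/\lambda$ instead. A canted hexarotor attains this order for light loads under the same idealizations.

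## I. Introduction

Omnidirectional Multirotor Aerial Vehicles (MAVs) are built largely to touch things. Fixed-tilt designs [3], [5] obtain lateral force from non-parallel propellers, whose thrusts partly cancel at hover. These *internal forces* consume power. Actively tilting designs [4] reduce them at the cost of more actuators. Ali, Gabellieri and Franchi [1] proposed mounting the propellers on passive pendulum links. In the plane, they obtained a minimally actuated vehicle whose propellers are all vertical at hover. The PenduMAV [2] carries this concept to three dimensions.

This line of work raises a basic question. Can a vehicle without internal forces replace a conventional fully actuated one in contact tasks?

The standard guarantee in contact is *passivity*: the environment cannot draw unbounded energy from the robot [6], [7]. Passivity-based controllers have been designed for quadrotors [8], aerial manipulators [9] and fully actuated MAVs [10]. The passivity of common quadrotor autopilots is examined in [11]. These works concern particular controllers. The closest work on the usefulness of internal forces is by Franchi, who shows that antagonistic thrusts improve the promptness of the wrench [12] and increase aerodynamic damping [13]. Passivity is also known to limit the stiffness that series elastic actuators can render [14]. We know of no result that says how much internal force passivity requires.

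We answer this question for contacts that can reach the bodies carrying the propellers.

- **A universal bound (Theorem 1).** For every mechanism with bounded thrusts, a passive controller that holds position and restores the hover satisfies $L\ge\ell\ln(\bar F/\lambda)$. This rules out such controllers at the vertical hovers of [1] and [2], at every orientation (Corollary 1).
- **Exactness (Theorem 3).** With ideal actuators and exact load measurements, one articulated vehicle achieves $L\le(1+\theta)\,\ell\ln(\bar F/\lambda)$ for each $\theta>0$ and all small $\lambda$. The necessary internal force is therefore positive, but exponentially small in $L$.
- **Fixed tilt is exponentially worse (Theorems 2 and 4).** With fixed upward-pointing propellers and bounded inclination, $L$ is at least of order $\ell\bar F/\lambda$. An ideal canted hexarotor attains this order for light loads.

The logarithm has a simple origin. To resist a force $F$, a propeller with thrust limit $\bar f$ must tilt by about $F/\bar f$. A couple $\ell\bar f$ opposing the tilt then collects the energy $\ell F$. A passive vehicle must earn this energy by yielding to the push, so $\ell\,dF\le F\,dx$. Each factor $e$ in the resisted force costs a displacement $\ell$.

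The proof of Theorem 1 is in the spirit of Chetaev's instability theorem [18]. The controllers use energy tanks [15], co-contraction [12], and damping through a virtual mass [16].

Sec. II gives the model and Sec. III the lower bounds. Sec. IV constructs the matching controllers. Sec. V evaluates the bounds and discusses their scope.

## II. Dynamic Model

A vehicle consists of a main body and finitely many rigid links. Its joints may be passive, actuated, elastic or frictional, and may form closed chains. There are $N$ propellers. Propeller $i$ has a unit axis $n_i$, fixed in a body with angular velocity $\omega_i$, and a thrust $f_i\in[0,\bar f_i]$ with $\bar f_i<\infty$.

Vectors are expressed in a world frame $e_1,e_2,e_3$, with $e_3$ pointing up. Let $m$ be the total mass, $W=mg$ the weight, and $T=\sum_i\bar f_i$. Let $c$ be the center of mass (CoM) and $y$ a point of the main body. The mechanism has finite size, so $|c-y|$ is bounded. We write $u_+=\max\{u,0\}$.

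A *load* is a force $F$ at $y$ together with a couple $\tau_i$ on the body carrying propeller $i$, for each $i$. Given $\bar F>0$ and a length $\ell>0$, the load is *admissible* if

$$|F|\le\bar F,\qquad |\tau_i|\le\ell\bar f_i\quad(i=1,\dots,N).\tag{1}$$

Couples assigned to the same body add. The work done on the vehicle is

$$A(t)=\int_0^t\Big(F\cdot\dot y+\sum_i\tau_i\cdot\omega_i\Big)dt'.\tag{2}$$

For a rigid vehicle, this is the work of the usual six-dimensional contact wrench.

The only aerodynamic actions are the thrusts and the propeller drag couples. Whatever the mechanism,

$$m\ddot c=P+F-We_3,\qquad P=\sum_if_in_i,\qquad\dot n_i=\omega_i\times n_i.\tag{3}$$

The lower bounds use no other equation of motion. They therefore hold with any motor dynamics.

Fix an unloaded hover at any orientation of the main body, with $y=0$, axes $n_i^0$ and thrusts $f_i^0$. Its *lateral authority* and its *internal force* are

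$$\lambda=\max_{0\le f_i\le\bar f_i}\Big|(I-e_3e_3^T)\sum_if_in_i^0\Big|,\qquad\varepsilon=\frac{\sum_if_i^0-W}{W}.\tag{4}$$

The measure $\varepsilon$ is the one used in [2].

The hover has *headroom* $h$ if $\bar f_i\le hf_i^0$ for all $i$. A finite $h$ exists whenever all propellers are running. Since $\sum_if_i^0n_i^0=We_3$, we have $\sum_if_i^0|n_i^0-e_3|^2=2\varepsilon W$. The Cauchy–Schwarz inequality then gives

$$\lambda\le h\sum_if_i^0|n_i^0-e_3|\le hW\sqrt{2\varepsilon(1+\varepsilon)}.\tag{5}$$

## III. Passivity Analysis

A *load law* is a Lipschitz map from configurations to admissible loads. An *experiment* starts at the hover and applies finitely many load laws in succession. The last law remains in force forever.

We require only that the closed loop be causal and well posed: a motion up to any time $t_0$ can be continued on $[t_0,\infty)$ under any next load law. The controller may be nonlinear, dynamic, time-varying or discontinuous. It may measure the full state and the load.

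**Definition.** A controller is

- **(P)** *passive* [19], with reserve $S_0<\infty$, if $A(t)\ge-S_0$ at all times in every experiment;
- **(H)** *holding within* $L>0$ if $\|y(t)\|_\infty\le L$ at all times in every experiment;
- **(R)** *restoring* if $y\to0$ and $n_i\to n_i^0$ for all $i$ whenever the last load law is zero.

**Lemma 1.** *Under (H), there are no vector $d$ and number $\beta>0$ such that $d\cdot(P+F-We_3)\ge\beta$ for almost all $t\ge t_0$.*

*Proof.* By (3), $d\cdot c$ would grow quadratically. But $c$ is bounded. ∎

### A. Arbitrary mechanisms

**Theorem 1.** *For any vehicle of Sec. II under the loads (1), a controller satisfying (P), (H) and (R) can exist only if*

$$L\ge\ell\ln\frac{\bar F}{\lambda}.\tag{6}$$

*In particular, none exists if $\lambda=0$. Without (R), properties (P) and (H) imply $S_0\ge\ell(\bar Fe^{-L/\ell}-\lambda)$.*

*Proof.* Suppose that $\Delta:=\ell(\bar Fe^{-L/\ell}-\lambda)>0$, since otherwise there is nothing to prove. Take $\beta\in(0,\Delta/2)$ and $\sigma>0$ with $\ell T\sigma/2<\beta$. Let

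$$\psi(u)=\tfrac12\big(u+\sqrt{u^2+\sigma^2}\big),\qquad G(y)=\bar F\exp\frac{\min\{e_1\cdot y,L\}-L}{\ell}.$$

Then $u_+\le\psi(u)\le u_++\sigma/2$ and $0<\psi'<1$. Hence

$$F=G(y)\,e_1,\qquad\tau_i=\ell\bar f_i\,\psi'(-n_i\cdot e_1)\;n_i\times e_1\tag{7}$$

is a load law. Define

$$U=\ell\Big(\sum_i\bar f_i\,\psi(-n_i\cdot e_1)-G(y)\Big).$$

The function $U$ has three properties.

First, it is the potential of (7). By (H), $e_1\cdot y\le L$, so $\ell\dot G=F\cdot\dot y$. By (3), $\ell\bar f_i\frac{d}{dt}\psi(-n_i\cdot e_1)=-\tau_i\cdot\omega_i$. Thus $\dot A=-\dot U$ while (7) acts.

Second, it bounds the net horizontal force for all admissible thrusts:

$$e_1\cdot(P+F)\ge G-\sum_i\bar f_i(-n_i\cdot e_1)_+\ge-U/\ell.\tag{8}$$

Third, it is negative at the hover. Definition (4) gives $\sum_i\bar f_i(-n_i^0\cdot e_1)_+\le\lambda$. Hence $U<-\Delta+\beta$ whenever $y$ and the $n_i$ are close enough to their hover values.

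Now apply (7) from such a configuration. If $U\le-\beta$ held forever, (8) would contradict Lemma 1. So $U>-\beta$ at some finite time, and we remove the load at that time. During this contact, $A$ has decreased by at least $\Delta-2\beta$. Letting $\beta\to0$ proves the last claim.

Under (R), we wait until $U<-\Delta+\beta$ again and repeat the contact. After $j$ contacts, $A\le-j(\Delta-2\beta)$. For large $j$ this contradicts (P). ∎

The environment in this proof is itself passive. It lends a bounded amount of energy during each contact and recovers more than it lent.

**Corollary 1.** *If all propellers are vertical at the hover, no controller satisfies (P), (H) and (R), for any $\bar F,\ell,L>0$. If the hover has headroom $h$, these three properties require*

$$\varepsilon(1+\varepsilon)\ge\frac12\Big(\frac{\bar F}{hW}\Big)^2e^{-2L/\ell}.\tag{9}$$

*Proof.* Vertical axes give $\lambda=0$. Inequality (9) follows from (5) and (6). ∎

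For any finite thrust limits, the first statement covers the vertical hovers of the spring-compensated PenduMAV [2]. It also covers Type 1 and Type 2 of [1], with any number of links, because (7) is a planar load when the vehicle is planar.

### B. Fixed-tilt vehicles

Call a vehicle *fixed-tilt* if one rigid body carries all propellers and $n_i^0\cdot e_3\ge0$ for all $i$. Let $n$ be the unit vector fixed in that body which equals $e_3$ at the hover. Such a vehicle cannot spread its propellers apart and leave them spread. The environment can therefore charge it for every change of force.

**Theorem 2.** *Suppose a controller for a fixed-tilt vehicle satisfies (P) and (H), and keeps $n\cdot e_3\ge\gamma>0$ in every experiment. Then $\lambda>0$ and*

$$L\ge\gamma^2\ell\,\frac TW\Big(\frac{\gamma\bar F}{\lambda}-1\Big).\tag{10}$$

*Proof.* We may assume $\gamma\bar F>\lambda$. By (4), at all times $P=pn+P_\perp$ with $p\ge0$ and $|P_\perp|\le\lambda$. Put

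$$n_x=n\cdot e_1,\quad n_z=n\cdot e_3,\quad x=e_1\cdot y,\quad u=\frac{Wn_x}{n_z},\quad b=\frac{\gamma^2\ell T}{W}.$$

The couple

$$\tau^*=\gamma^2\ell T\;\frac{n\times(n_ze_1-n_xe_3)}{\max\{n_z,\gamma\}^2}$$

has norm at most $\ell T$, so it can be split as in (1). By (3), its power is $b\dot u$.

For a small $\sigma>0$, set

$$\Lambda=2\sigma+\lambda\Big(\frac1\gamma+\frac\sigma W\Big),\qquad\kappa=\frac{L}{\bar F-\Lambda-\sigma}>0.$$

We build an experiment in steps, starting from $x_0=u_0=0$. Let $x_j,u_j$ be the values at the start of step $j$, and let $w_j=x_j+\kappa u_j$. Let $s_j=1$ if $w_j\ge0$, and $s_j=-1$ otherwise. In step $j$, apply the force $(s_j\Lambda-u_j)e_1$ and the total couple $s_j\tau^*$ until $u$ first reaches

$$u_{j+1}=u_j-s_j\sigma.$$

*The loads are admissible.* If $|u_j|>L/\kappa$, then $s_j$ is the sign of $u_j$, because $|x_j|\le L$. By induction, $|u_j|\le L/\kappa+\sigma$. The force is therefore at most $\Lambda+L/\kappa+\sigma=\bar F$.

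*Every step ends.* Let $d=s_j(e_1-u_{j+1}e_3/W)$. Since $1+u_j^2/W^2\le\gamma^{-2}$, we have $|d|\le1/\gamma+\sigma/W$. While the step lasts, $n\cdot d=s_jn_z(u-u_{j+1})/W\ge0$. Hence

$$d\cdot(P+F-We_3)\ge-\lambda|d|+\Lambda-\sigma\ge\sigma.$$

By Lemma 1, this cannot continue forever.

*The work telescopes.* The work in step $j$ is

$$A_j=(s_j\Lambda-u_j)(x_{j+1}-x_j)-b\sigma.$$

With $\Phi_j=u_jx_j+\kappa u_j^2/2$, direct expansion gives

$$
\begin{aligned}
-u_j(x_{j+1}-x_j)&=\Phi_j-\Phi_{j+1}-s_j\sigma w_{j+1}-\kappa\sigma^2/2,\\
s_j\Lambda(x_{j+1}-x_j)&=s_j\Lambda w_{j+1}-\Lambda|w_j|+\Lambda\kappa\sigma.
\end{aligned}
$$

Since $0<\sigma<\Lambda$, the bounded sequence $\Psi_j=\Lambda|w_j|-\Phi_j$ satisfies

$$A_j\le\Psi_{j+1}-\Psi_j+\sigma(\Lambda\kappa-b).$$

Summing over $j$, property (P) forces $\Lambda\kappa\ge b$. That is, $L\ge b(\bar F-\Lambda-\sigma)/\Lambda$. Letting $\sigma\to0$ proves both claims. ∎

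## IV. Controller Design

We now show that both bounds are tight. In this section the model is exact, the state and load are measured, and thrusts and servo torques can be set instantly within their limits. The controllers satisfy (P), (H) and (R) for all measurable admissible loads, including those of the experiments.

### A. An articulated vehicle attaining the logarithmic law

The main body is a quadrotor with four additional links. Each link carries one propeller with thrust limit $\bar f$ and turns on a servo-driven horizontal joint, as in Option 1 of [1]. The joint axis is a principal axis through the link's CoM, with moment of inertia $J$. The thrust line also passes through that CoM.

When the main body is level, the four link axes are

$$\cos\alpha\,e_3\mp\sin\alpha\,e_1,\qquad\cos\alpha\,e_3\mp\sin\alpha\,e_2,$$

each with its own angle $\alpha$. We take $y=c$, which is fixed in the main body.

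Let $\rho$ bound the moment about $y$ per unit thrust of a link propeller, including drag. We assume the following for some margin $M_0>0$:

- The quadrotor can produce any axial force in $[W-5\bar f,\,W+\bar f]$ together with any couple of norm at most $\ell T+4\rho\bar f+M_0$. It does so with thrusts bounded away from zero.
- Each servo can deliver any torque of magnitude at most $\ell\bar f+M_0$.

Any quadrotor that carries $W$ strictly inside its thrust limits meets the first condition when $\bar f$, $\ell$ and $M_0$ are small enough.

**Theorem 3.** *Consider this vehicle, and let $\bar F<\bar f$, $\theta>0$ and $S_0>0$. For every sufficiently small $\lambda>0$, there are a hover with lateral authority $\lambda$ and a controller satisfying (P) with reserve $S_0$, (R), and (H) with*

$$L\le(1+\theta)\,\ell\ln\frac{\bar F}{\lambda}.\tag{11}$$

*The headroom of the hover is bounded independently of $\lambda$, and $\varepsilon$ is of order $\lambda^2$.*

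*Proof.* The controller brakes outward motion and spends the braking energy on tilting the links. It returns the links only as fast as a tank can afford.

**Step 1: reduction to one axis.** Keep the main body level and at constant height. Any link thrusts in $[0,\bar f]$ and any link motions with

$$|\ddot\alpha|\le M_0/(4J)\tag{12}$$

are compatible with this. To see it, let $\mu$ be the component of a link's load couple along its joint axis, so that $|\mu|\le\ell\bar f$. The servo must supply $J\ddot\alpha-\mu$. The quadrotor must supply the vertical force $W-e_3\cdot F-\sum f\cos\alpha$ and a couple of norm at most $\ell T+4\rho\bar f+4J\max|\ddot\alpha|$. All of these are available.

The two horizontal axes now decouple. Let $x$ be one horizontal coordinate and $F_x$ the corresponding force. Then

$$m\ddot x=F_x-f^+\sin\alpha^++f^-\sin\alpha^-,\qquad|\ddot x|\le\Gamma:=2\bar f/m.\tag{13}$$

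This axis contributes $F_x\dot x+\mu^+\dot\alpha^++\mu^-\dot\alpha^-$ to $\dot A$. Both links use the same law, with $z=x$ for link $+$ and $z=-x$ for link $-$. We drop the superscripts when describing one link.

**Step 2: the control law.** Choose $\eta\in(0,1/4)$ such that

$$(1-2\eta)^{-2}<1+\theta,\qquad c_0:=(1-\eta)^2\bar f-\eta\bar f-\bar F>0.$$

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,\eta]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le1/(1-2\eta)$. Define $a_1$ by $\tanh a_1=1-\eta$. For a large real $k$, set

$$X=\frac{k\ell}{(1-2\eta)^2},\qquad a(z)=a_1e^{-k\chi(z/X)},\qquad a_0=a_1e^{-k}.$$

Then

$$0\le\ell a'\le(1-2\eta)a.\tag{14}$$

Since $\chi\ge0$, Taylor's formula gives $\chi'^2\le2\|\chi''\|_\infty\,\chi$. Hence $k\chi'^2e^{-k\chi}$ is bounded uniformly in $k$, and

$$\|a'\|_\infty^2+\|a''\|_\infty=O(k/X^2)=O(1/k).\tag{15}$$

Let $\operatorname{sat}(u)=\min\{1,u_+\}$, $v=\sqrt{\ell\Gamma/\eta}$ and $E_0=S_0/4$. Define the gates

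$$\varphi(z)=\operatorname{sat}\Big(\frac z{\eta X}\Big),\qquad g_j=\operatorname{sat}\Big(\frac{\dot z}v-j\Big),\quad j=1,2,3.$$

Note that $\varphi=1$ wherever $a'\ne0$.

Parametrize the tilt by $\sin\alpha=\tanh\xi$, so that $\dot\alpha=\dot\xi/\cosh\xi$. With rates $0<\nu_0\le\nu$ to be chosen in Step 5, the tilt law and the tank are

$$\dot\xi=a'(z)(\dot z)_++2\nu g_3-\nu_0\operatorname{sat}(E/E_0)\operatorname{sat}\big(\xi-a(z)\big),\qquad\xi(0)=a_0,\tag{16}$$

$$E=E_0+\int_0^t(D\dot z+\mu\dot\alpha)\,dt'+\ell\bar f\alpha g_2.\tag{17}$$

The term $2\nu g_3$ tilts the link at high speed. The last term of (17) borrows the cost of doing so from the kinetic energy.

The thrust is defined by $f\sin\alpha=s(z)+D$, where

$$s(z)=\eta\bar f\,\big(1-\varphi(-z)\big)\tanh a(z),\qquad D=(1-\eta)\bar f\sin\alpha\,\max\{\varphi(z)H,\,g_1\}.\tag{18}$$

Here $H=1$ for $\dot z>0$, $H=0$ for $\dot z<0$, and $H\in[0,1]$ for $\dot z=0$, as for a Coulomb brake.

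The resulting differential inclusion is measurable in time, upper semicontinuous in the state and locally bounded, with compact convex values. It therefore has solutions [17]. The estimates below hold for every solution and show that it extends to all times.

By (16), $\xi-a(z)$ is nondecreasing wherever it is nonpositive. Since it starts at zero,

$$\xi\ge a(z)>0.\tag{19}$$

It follows that $0\le s(z)\le\eta\bar f\sin\alpha$, so $f\in[0,\bar f]$. Equation (13) becomes

$$m\ddot x=F_x-V'(x)-D^++D^-,\tag{20}$$

where $V$ is even, $V(0)=0$, and $V'(x)=\eta\bar f\varphi(x)\tanh a(x)$ for $x\ge0$.

**Step 3: passivity.** Almost everywhere,

$$\dot E=D\dot z+(\mu+\ell\bar fg_2)\dot\alpha+\ell\bar f\alpha\dot g_2.$$

The coefficient $\mu+\ell\bar fg_2$ lies in $[-\ell\bar f,\,2\ell\bar f]$, and it is nonnegative when $g_3>0$. By (14) and (19), $\ell a'\le(1-2\eta)\varphi\sinh\xi$. Therefore

$$(\mu+\ell\bar fg_2)\dot\alpha\ge-(1-2\eta)\bar f\sin\alpha\;\varphi\,(\dot z)_+-2\ell\bar f\nu_0\operatorname{sat}(E/E_0).$$

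The derivative $\dot g_2$ vanishes unless $2v\le\dot z\le3v$. In that range $g_1=1$ and $|\dot g_2|\le\Gamma/v=\eta v/\ell$. Using $\alpha\le\frac\pi2\sin\alpha$, we obtain

$$\ell\bar f\alpha\dot g_2\ge-\eta\bar f\sin\alpha\;g_1(\dot z)_+.$$

The braking power $D\dot z=(1-\eta)\bar f\sin\alpha\max\{\varphi,g_1\}(\dot z)_+$ covers both terms containing $(\dot z)_+$. Thus $\dot E\ge-2\ell\bar f\nu_0|E|/E_0$, and $E$ stays positive.

By (17) and (20), the work on this axis equals

$$\tfrac12m\dot x^2+V(x)+\sum_\pm\big(E^\pm-E_0-\ell\bar f\alpha^\pm g_2^\pm\big).$$

At most one of $g_2^\pm$ is nonzero. In that case $\frac12m\dot x^2\ge2mv^2=4\ell\bar f/\eta>\ell\bar f\pi/2$. The work is therefore at least $-2E_0$ per axis, which proves (P).

**Step 4: holding.** When $\dot z>0$, the opposite link does not brake. Also $|V'|\le\eta\bar f$. Hence (20) gives

$$m\ddot z\le-c_0\quad\text{whenever }\dot z>0,\ \ \xi\ge a_1,\ \ \max\{\varphi,g_1\}=1.\tag{21}$$

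While $\dot z\ge4v$, we have $\dot\xi\ge\nu$, so (21) applies after a time of at most $a_1/\nu$. Consequently

$$|\dot x|\le\bar v:=4v+\Gamma a_1/\nu,$$

which is independent of $k$.

For $z\ge X$, we have $\xi\ge a_1$ and $\varphi=1$. By (21), the quantity $\frac12m(\dot z)_+^2+c_0(z-X)$ is nonincreasing in that region. It is at most $\frac12m\bar v^2$ on entry. This proves (H) with

$$L=X+\frac{m\bar v^2}{2c_0}=\frac{k\ell}{(1-2\eta)^2}+O(1).\tag{22}$$

**Step 5: actuator limits.** It remains to ensure (12). We have $|\ddot\alpha|\le|\ddot\xi|+\dot\xi^2$. The right side of (16) is Lipschitz in time, and

$$
\begin{aligned}
|\dot\xi|&\le\bar v\|a'\|_\infty+3\nu,\\
|\dot E|&\le\bar f\bar v+2\ell\bar f|\dot\xi|+2\ell\bar f\,\Gamma/v,\\
|\ddot\xi|&\le\bar v^2\|a''\|_\infty+\Gamma\|a'\|_\infty+2\nu\Gamma/v+\nu_0\big(|\dot E|/E_0+|\dot\xi|+\bar v\|a'\|_\infty\big).
\end{aligned}
$$

First choose $\nu$ small, which fixes $\bar v$. Next choose $\nu_0$ small. By (15), inequality (12) then holds for all large $k$.

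**Step 6: restoring.** Let the load vanish from some time on. By (18)–(20),

$$\frac d{dt}\Big(\tfrac12m\dot x^2+V\Big)\le-\frac{1-\eta}{\eta}\Big(\frac{dV}{dt}\Big)_+.$$

So $V(x(t))\ge0$ has finite total increase, and it converges. Since $V$ is strictly increasing in $|x|$, the continuous function $x(t)$ has a limit $x_\infty$. Since $\dot x$ is Lipschitz, $\dot x\to0$.

If $x_\infty>0$, then eventually $D^-=0$ and $m\ddot x\le-V'(x_\infty)/2<0$, a contradiction. The case $x_\infty<0$ is symmetric. Hence $x\to0$.

For large times, $a(z)=a_0$, $a'(z)=0$ and all $g_j=0$. Then $\dot E=D\dot z\ge0$, so $E$ is bounded away from zero. Equation (16) now gives $\xi\to a_0$, which proves (R).

**Step 7: the hover.** At the hover, each link has $\sin\alpha=\tanh a_0$ and thrust $\eta\bar f$. The headroom is thus bounded independently of $k$, and

$$\lambda=\sqrt2\,\bar f\tanh a_0,\qquad\varepsilon=\frac{4\eta\bar f}{W}\Big(1-\frac1{\cosh a_0}\Big).$$

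Every small $\lambda$ arises from some large $k$. Moreover, $\varepsilon$ is of order $\lambda^2$ and $\ln(\bar F/\lambda)=k+O(1)$. Together with (22), this gives (11). ∎

### B. A fixed-tilt vehicle attaining the order $1/\lambda$

Consider a hexarotor with alternating cant, as in [5], and take $y=c$. In body coordinates, let $r_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3,0)$ and $t_i=r_i\times e_3$. Propeller $i$ sits at $\rho r_i$ and has axis $\cos\alpha\,e_3+(-1)^i\sin\alpha\,t_i$. Its thrust limit is $W/3$, and its drag couple is $-(-1)^ik_df_in_i$ with $k_d>0$.

At the level hover, $\lambda=\frac23W\sin\alpha$, $\varepsilon=1/\cos\alpha-1$, and the headroom is at most $2$. Put $\rho_*=\min\{\rho,k_d\}$.

**Theorem 4.** *There are absolute constants $c_*,C>0$ with the following property. If $\bar F\le c_*W$ and $\ell<\rho_*/60$, then for all sufficiently small $\alpha>0$ this hexarotor has a controller satisfying (P) with $S_0=0$, (R), and (H) with $L\le C\ell\bar F/\lambda$. Its inclination stays below $15^\circ$.*

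*Proof.* Let $B_1=\rho\cos\alpha-k_d\sin\alpha$ and $B_2=\rho\sin\alpha+k_d\cos\alpha$. Propeller $i$ produces the moment $f_i\big(B_1t_i-(-1)^iB_2e_3\big)$. By orthogonality of the discrete Fourier modes, a body-frame force $P^b$ and moment $M^b$ are produced by

$$f_i=\frac{P^b_3}{6\cos\alpha}+(-1)^i\frac{P^b\cdot t_i}{3\sin\alpha}+\frac{M^b\cdot t_i}{3B_1}-(-1)^i\frac{M^b_3}{6B_2}.$$

For small $\alpha$, these thrusts lie in $[0,W/3]$ whenever

$$|P_3^b-W|\le W/2,\qquad|(P_1^b,P_2^b)|\le\lambda/10,\qquad|M^b|\le W\rho_*/30.\tag{23}$$

Introduce a virtual point $w\in\mathbb R^3$, initially at rest at $0$, and a stiffness $K>0$. Set $Q=We_3-K(2y-w)$. Impose as attitude the shortest rotation taking $e_3$ to $Q/|Q|$.

On the ball $|Q-We_3|\le W/4$, the angular velocity has the form $\omega=\Omega(Q)\dot Q$ with $\Omega$ smooth. By scaling, $\|\Omega\|\le C_1/W$ for an absolute constant $C_1$. Let $\tau$ be the total load couple and $\zeta=\Omega^T\tau$. Since $T=2W$, we have $|\zeta|\le2C_1\ell$.

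Choose $K=\lambda/(40C_1\ell)$ and the total thrust $P=Q-2K\zeta$. The resulting equation for $y$, and the equation we assign to $w$, are

$$m\ddot y=F-K(2y-w)-2K\zeta,\qquad m\ddot w=K(y-w)-\sqrt{mK}\,\dot w+K\zeta.\tag{24}$$

The storage function $S=\frac m2(|\dot y|^2+|\dot w|^2)+\frac K2(|y|^2+|y-w|^2)$ satisfies

$$\dot S=F\cdot\dot y+\zeta\cdot\dot Q-\sqrt{mK}\,|\dot w|^2\le F\cdot\dot y+\tau\cdot\omega.$$

This proves (P) with $S_0=0$. The unforced linear system (24) is asymptotically stable by LaSalle's principle, because $\dot w\equiv0$ forces $y=w=0$. This proves (R).

In the rescaled time $t\sqrt{K/m}$, system (24) is a fixed stable linear system with inputs $F/K$ and $\zeta$. Hence $y$, $w$ and their first two rescaled derivatives are bounded by $C_2(\bar F/K+\ell)$, with $C_2$ absolute. In particular,

$$|Q-We_3|\le3C_2(\bar F+K\ell)<W/4$$

for $c_*=1/(24C_2)$ and small $\alpha$. So $Q$ never leaves the ball. The bounds on $L$ and on the inclination follow.

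It remains to check (23). Its first two conditions hold because $Q$ lies along the body axis and $|2K\zeta|\le\lambda/10$. As $\alpha\to0$, we have $\dot Q=O(\sqrt K)$ and $\ddot Q=O(K)$, so $\omega$ and $\dot\omega$ tend to zero uniformly. The required moment is therefore at most $2\ell W+o(1)<W\rho_*/30$. ∎

## V. Numerical Illustration and Discussion

Table I evaluates the necessary conditions (6) and (10). The parameters are $\bar F=10$ N, $\ell=2$ cm, $T=2W$ and $\gamma=0.9$. For the 10 kg mass used in [1], the total admissible couple is about 3.9 N·m.

**Table I.** Lower bounds on the lateral authority $\lambda$, rounded down.

| Allowed displacement $L$ | Any mechanism | Fixed tilt |
|---|---|---|
| 1 cm | 6.0 N | 6.8 N |
| 5 cm | 0.82 N | 3.5 N |
| 20 cm | 0.00045 N | 1.2 N |

When $L\ll\ell$, nearly the whole contact force must be available without tilting. Faster or stronger servos do not change this.

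When $L\gg\ell$, articulation makes a large difference. Among hovers with bounded headroom, (9) and Theorem 3 show that $2/\ell$ is the best exponential rate at which $\varepsilon$ can decay with $L$. For fixed tilt, under the hypotheses of Theorems 2 and 4, the least $\varepsilon$ is of order $L^{-2}$.

Four points delimit these results.

1. **Contact must reach the bodies carrying the propellers.** For a rigid MAV, this is ordinary wrench contact. For an articulated MAV, it means contact on the links. Theorem 1 makes no claim when the links are shielded and only the main body or a tool is touched.
2. **The governing quantity is $\lambda$.** Extra side propellers that idle at hover give $\lambda>0$ with $\varepsilon=0$. They replace internal force by additional actuators, which is why (9) involves the headroom.
3. **Restoring matters.** Without (R), a vehicle could spend its reserve once on spreading its propellers. It would then keep the resulting internal forces.
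4. **The constructions are idealized.** They establish tightness within the model. We do not prove robustness to sensing errors or actuator lag, and the twelve actuators of Theorem 3 are not claimed to be minimal.

## VI. Conclusion

Consider a multirotor with bounded thrusts whose propeller mounts are exposed to contact. It cannot be passive, hold its position, and return to a hover with all propellers vertical. The displacement it must allow is at least $\ell\ln(\bar F/\lambda)$, and an ideal articulated vehicle attains this bound asymptotically. Fixed-tilt vehicles with bounded inclination need a displacement of order $\ell\bar F/\lambda$.

Tilting links can thus make the internal force needed for passive contact exponentially small, but cannot remove it while all propellers are running. The least number of actuators that attains the logarithmic law remains open, as does its attainability without load measurements.
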